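# Zeros of the Momentum Filter Determine the Variance Floor of Relativistic Adaptive Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

RADAR divides a linearly filtered gradient by $\sqrt{\delta^2v+\zeta}$. With batch size $B$, its average squared gradient is known to settle below a floor of order $\sigma^2/B$. We determine how far this floor can be lowered by any fixed momentum filter with exponentially decaying memory. We consider constant learning rates and smooth nonconvex losses with bounded sample gradients, in the worst case over all dimensions. With all other parameters fixed, the floor is $\Theta(B^{-2r-4})$ as $B\to\infty$, where $r$ counts the consecutive points $\beta_2,\beta_2^2,\ldots$ at which the filter's generating function vanishes. Thus RADAR has floor $\Theta(B^{-4})$, one exceptional tuning gives $\Theta(B^{-6})$, and no such filter removes the floor. In RADAR's usual parameter range, we determine the floor at every batch size up to absolute constants. Finally, we find the exact cost of the zeros. As the condition number grows, they slow the best local noiseless convergence by the factor $1+\sum_{a=1}^r(1+\beta_2^a)/(1-\beta_2^a)$.

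## 1 Introduction

An adaptive optimizer uses each stochastic gradient twice, once in its momentum and once in its preconditioner. The two estimates are correlated, so the update has a bias that survives as the learning rate decreases. RADAR, introduced by Ren et al. [1], adds a gradient-difference term and a residual correction to the momentum. Its analysis [1, Theorem 2] bounds the average squared gradient by $O(1/T)+O(\sigma^2/B)$. It leaves open whether the second term is sharp and whether the corrections can reduce it.

Related effects have been studied for Adam. Reddi et al. [2] obtain nonconvergence from rare large gradients, and Wang and Klabjan [3] give examples at every fixed batch size. Zaheer et al. [4] prove a floor of order at most $1/B$. The closest work is that of Dereich and Jentzen [5], who introduce Adam's mean vector field, and Dereich et al. [6]. For strongly convex problems with bounded iterates, [6] bounds the limiting distance to the minimizer by $O((1-\beta_2)/B)$ for large $B$. This corresponds to $B^{-2}$ for the squared gradient. Kim [7] proves finite-horizon lower bounds caused by second-moment memory. AdaShift [8] and ADOPT [9] avoid the correlation by changing how the preconditioner is formed or applied. None of these results determines how the floor depends on a general momentum filter.

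A second line of work treats momentum as a feedback controller. Gain-margin theory [10] then explains why the heavy-ball rate is optimal on quadratics [11]. This describes how a filter affects speed, but does not address the bias of an adaptive preconditioner.

In this paper, we connect the two questions. Successive terms of the bias are proportional to the values of the filter at $\beta_2,\beta_2^2,\ldots$. Cancelling them imposes interpolation conditions on the controller, whose cost can be computed. We make three contributions.

- **The floor of every filter.** For smooth losses with bounded sample gradients, we prove matching large-batch bounds for every fixed, exponentially decaying filter. The lower bound holds at every constant learning rate, even from a global minimizer.
- **The floor of RADAR at every batch size.** In a range containing all the main experimental settings of [1], the bounds match up to absolute constants. The floor has order $1/B$ for small batches and $1/B^4$ for large ones. The momentum and correction coefficients change it only by a bounded factor.
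- **The cost of a smaller floor.** We determine the asymptotically optimal local rate among filters with floor $O(B^{-2r-4})$. Within RADAR itself, improving on $B^{-4}$ rules out acceleration.

## 2 Preliminaries

Let $\mathcal L(\theta)=\mathbb E\,l(\theta,\xi)$. At step $k$, let $g_k$ average $\nabla l(\theta_k,\xi)$ over $B$ fresh independent samples. Starting from $m_0=v_0=g_{-1}=0$, RADAR performs the coordinatewise updates

$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k+\gamma(g_k-g_{k-1}),\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)g_k^2,\\
\theta_{k+1}&=\theta_k-\frac{\eta m_{k+1}+\ell(g_k-m_{k+1})}{\sqrt{\delta^2v_{k+1}+\zeta}}.
\end{aligned}
$$

We assume $0\le\beta_1<1$ and $0<\beta_2<1$, and write

$$
\beta=\beta_2,\qquad w=1-\beta,\qquad w_j=w\beta^j.
$$

Dividing the loss by $\sqrt\zeta/\delta$ and $(\eta,\ell)$ by $\delta$ reduces the method to $\delta=\zeta=1$. We use this normalization throughout, so gradients are measured in units of $\sqrt\zeta/\delta$.

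## 3 A Filter Framework for the Variance Floor

### 3.1 Momentum Filters and Their Order

A *filter* is a real sequence $(h_j)_{j\ge0}$ with $\sum_jh_j=1$ and $|h_j|=O(\rho^j)$ for some $\rho<1$. We take $\rho\ge\sqrt\beta$ and put $H(q)=\sum_jh_jq^j$. The associated optimizer is

$$
\theta_{k+1}=\theta_k-\eta\,
\frac{\sum_{j=0}^kh_jg_{k-j}}{\sqrt{1+\sum_{j=0}^kw_jg_{k-j}^2}}. \tag{1}
$$

The *order* of $H$ is the largest $r\ge0$ such that

$$
H(\beta^a)=0\qquad\text{for }1\le a\le r.
$$

It is finite, because otherwise the zeros of the nonzero analytic function $H$ would accumulate at the origin.

Taking generating functions in Section 2 shows that RADAR is (1) with

$$
H(q)=1-\alpha\frac{1-q}{1-\beta_1q},
\qquad \alpha=\Bigl(1-\frac\ell\eta\Bigr)(\beta_1-\gamma). \tag{2}
$$

The two corrections therefore act through one number. For $\beta_1>0$, this is the quasi-hyperbolic filter of Ma and Yarats [12]. When varying $\eta$, we keep $\ell/\eta$ fixed, as the main experiments of [1] do.

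### 3.2 Bias from the Transfer Function

Let $\mathcal D(\theta)$ be the mean of the fraction in (1) when it is fed an infinite history of independent mini-batch gradients, all evaluated at $\theta$. This is the analogue of the vector field in [5].

Consider a coordinate with zero mean gradient and independent noises $x_j$ distributed as a bounded variable $x$. Put $U=\sum_jh_jx_j$ and $V=\sum_jw_jx_j^2$. For small $z$, define

$$
\psi(z)=\frac{\mathbb E[xe^{zx^2}]}{\mathbb E e^{zx^2}}=\sum_{a\ge1}J_a\frac{z^a}{a!}.
$$

Independence gives $\mathbb E[x_je^{zV}]=\mathbb E[e^{zV}]\psi(zw_j)$. Summing against $h_j$ yields

$$
\mathbb E[Ue^{zV}]
=\mathbb E[e^{zV}]\sum_{a\ge1}w^aH(\beta^a)J_a\frac{z^a}{a!}. \tag{3}
$$

A filter of order $r$ thus makes $U$ uncorrelated with $V,\ldots,V^r$, whatever the noise distribution.

## 4 Sharp Variance Floors and Their Cost

### 4.1 Convergence Analysis and Lower Bounds

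Fix $L,\sigma,G>0$.

**Assumption 1 (Smoothness).** Each $\nabla l(\cdot,\xi)$ is $L$-Lipschitz, and $\Delta=\mathcal L(\theta_0)-\inf\mathcal L$ is finite.

**Assumption 2 (Noise).** At every $\theta$, the sample gradient is unbiased and $\mathbb E\|\nabla l(\theta,\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.

**Assumption 3 (Bounded sample gradients).** We have $\|\nabla l(\theta,\xi)\|_\infty\le G$ for all $\theta,\xi$.

Assumption 3 keeps the denominator of (1) between $1$ and

$$
\kappa=\sqrt{1+G^2},
$$

so it implies the bounded-geometry assumption of [1]. Conversely, on a finite sum, an almost sure bound $\kappa'$ on the denominator bounds every sample-gradient coordinate at every reachable iterate by $\kappa'/\sqrt w$. Indeed, a batch can consist of one sample repeated $B$ times.

We use the stationarity measure of [1] and define the *variance floor* $F_H$ by

$$
R(T)=\frac1T\sum_{k<T}\mathbb E\|\nabla\mathcal L(\theta_k)\|^2,
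\qquad
F_H(B)=\inf_{\eta>0}\ \sup\ \limsup_{T\to\infty}R(T).
$$

The supremum covers all dimensions, problems and initial points satisfying Assumptions 1–3. Set

$$
t_B=\min\Bigl\{1,\frac{\sigma^2}B,\frac{G^2}B\Bigr\},
\qquad M_B=\min\Bigl\{1,\frac GB\Bigr\},
$$

$$
P_r=\frac{\sigma^2}B\,t_BM_B^2(t_B+M_B^2)^{2r},
\qquad
P_+=\frac{\sigma^2}B\,t_B\min\Bigl\{w,\frac{w^2G^2}{B^2}\Bigr\}.
$$

Unless stated otherwise, positive constants $c,C$ depend only on $H,\beta,\rho$.

**Lemma 1 (Mean drift bound).** Under Assumptions 1–3,

$$
\langle\nabla\mathcal L(\theta),\mathcal D(\theta)\rangle
\ge\frac{\|\nabla\mathcal L(\theta)\|^2}{8\kappa}-P \tag{4}
$$

holds for all $\theta$ in each of the following cases.

1. The filter has order $r$, $t_B\le1/(8\|h\|_1)$, and $P=CP_r$.
2. All $h_j$ are nonnegative, and $P=CP_+$ with $C$ absolute.

**Theorem 1 (Floor of a general filter).** Let $H$ have order $r$.

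(a) For every $B\ge1$ and $\eta>0$, there is a finite-sum problem satisfying Assumptions 1–3 with $\Delta=0$ and

$$
\liminf_{T\to\infty}R(T)\ge c\kappa P_r.
$$

(b) Suppose Assumptions 1–3 hold and $t_B\le1/(8\|h\|_1)$. If $T\ge n\ge1$ are integers and $\tau:=n\eta L+\rho^n\le c/\kappa^2$, then

$$
R(T)\le\frac{32\kappa\Delta}{\eta T}+C\kappa^2\tau\frac{\sigma^2}B+C\kappa P_r.
$$

In particular, for fixed $H,\beta,\sigma,G$,

$$
F_H(B)=\Theta(B^{-2r-4})\qquad(B\to\infty).
$$

The least batch size with $F_H(B)\le\varepsilon^2$ is therefore $\Theta(\varepsilon^{-1/(r+2)})$. At a batch size of this order, take $n\asymp\log(1/\varepsilon)$ and $\eta\asymp\varepsilon^2B/n$. For fixed $L$ and $\Delta$, part (b) gives $R(T)\le\varepsilon^2$ after $O(\varepsilon^{-4}\log(1/\varepsilon))$ samples.

**Theorem 2 (All batch sizes).** Suppose all $h_j\ge0$ and $H(\beta)\ge1/2$. There are absolute constants $c,C>0$ such that, for every $B\ge1$,

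$$
c\,\kappa P_+\le F_H(B)\le C\,\kappa P_+.
$$

Both lower bounds use a periodic objective made of long, gentle ramps and short, steep cliffs. The bias pushes the iterate up each ramp, after which it descends a cliff with gradient of order $G$. These descents produce the factor $\kappa$. Appendices A.1–A.4 prove Lemma 1 and Theorems 1 and 2.

### 4.2 The Cost of the Zeros

Linearize the noiseless iteration (1) at a minimizer. Along a Hessian eigenvector with eigenvalue $\lambda$, the error satisfies

$$
e_0=1,\qquad e_{k+1}=e_k-\eta\lambda\sum_{j=0}^kh_je_{k-j}.
$$

For a condition number $K>1$, define the local rate

$$
\varrho(H,\eta)=\sup_{\lambda\in[1,K]}\limsup_{k\to\infty}|e_k|^{1/k}.
$$

Let $\varrho_r^*(K)$ be its infimum over $\eta>0$ and filters of order at least $r$. By Theorem 1, these are exactly the filters with floor $O(B^{-2r-4})$.

**Theorem 3 (Cost of cancellation).**

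(a) If $H$ has order at least $r$ and $\varrho(H,\eta)\le\varrho$ with $0<\varrho<1$, then

$$
\varrho\prod_{a=1}^r\frac{\varrho(1-\beta^a)}{1-\varrho^2\beta^a}
\ge\frac{\sqrt K-1}{\sqrt K+1}.
$$

(b) For fixed $r$ and $\beta$,

$$
\lim_{K\to\infty}\sqrt K\,\bigl(1-\varrho_r^*(K)\bigr)=\frac2{\Gamma_r},
\qquad
\Gamma_r=1+\sum_{a=1}^r\frac{1+\beta^a}{1-\beta^a}.
$$

(c) If a RADAR filter (2) satisfies $H(\beta)=0$, then $\varrho(H,\eta)\ge1-2w/(K-1)$ for every $\eta>0$.

The case $r=0$ is the known optimality of heavy ball [11]. Improving on the floor $B^{-4}$ costs at least the asymptotic factor $\Gamma_1=2/(1-\beta_2)$. The proof is in Appendix A.5.

## 5 Consequences for RADAR

**Large batches.** The filter (2) has at most one zero. It lies at $\beta_2$ exactly when

$$
\alpha=\alpha_*:=\frac{1-\beta_1\beta_2}{1-\beta_2}.
$$

For $\ell,\gamma\ge0$, this requires $\ell>\eta$ and $\gamma>\beta_1$, outside the regime analyzed in [1]. Under Assumptions 1–3, we obtain the following comparison.

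| Setting | Floor as $B\to\infty$ | Batch size for floor $\varepsilon^2$ |
|---|---|---|
| Guarantee of [1] | $O(B^{-1})$ | $O(\varepsilon^{-2})$ |
| RADAR, $\alpha\ne\alpha_*$ | $\Theta(B^{-4})$ | $\Theta(\varepsilon^{-1/2})$ |
| RADAR, $\alpha=\alpha_*$ | $\Theta(B^{-6})$ | $\Theta(\varepsilon^{-1/3})$ |
| Any filter of order $r$ | $\Theta(B^{-2r-4})$ | $\Theta(\varepsilon^{-1/(r+2)})$ |

**The usual parameter range.** Suppose $0\le\ell\le\eta$ and $0\le\gamma\le\beta_1\le\beta_2$. Then $0\le\alpha\le\beta_1$. The coefficients $h_0=1-\alpha$ and $h_j=\alpha(1-\beta_1)\beta_1^{j-1}$, $j\ge1$, are nonnegative, and

$$
H(\beta_2)\ge\frac{1-\beta_1}{1-\beta_1\beta_2}\ge\frac12.
$$

Theorem 2 applies, and its formula contains none of $\beta_1,\gamma,\ell$. For $B\le\min\{\sigma^2,\sqrt w\,G\}$, it gives

$$
F_H(B)\asymp(1-\beta_2)\,\kappa\,\frac{\sigma^2}B.
$$

In this range, neither the order $\sigma^2/B$ nor the linear dependence on the condition number $\kappa$ of the geometry can be improved.

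**Necessity of a geometry bound.** For $G\ge B$, the noise used to prove Theorem 1(a) can be chosen independently of $G$. The contribution of a single coordinate still grows in proportion to $\kappa$. Thus Assumptions 1 and 2 alone give no finite uniform floor, even in dimension one with a fixed two-point noise.

## 6 Conclusion

Under Assumptions 1–3, the zeros of a fixed momentum filter at powers of $\beta_2$ determine its large-batch variance floor. The same zeros set an exact asymptotic limit on its local speed.

The results have several restrictions. The lower-bound dimension depends on the parameters, and for signed filters the upper bound requires small $t_B$. The regime $B^{-2r-4}$ begins only once the mini-batch noise falls below $\sqrt\zeta/\delta$. For the value $\zeta=10^{-16}$ used in [1], Theorem 2 is therefore the relevant statement. Theorem 3 concerns the linearized noiseless dynamics. We do not treat filters that vary with time or batch size, and we make no empirical claim for the cancelling filters.

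## A Technical Proofs and Derivations

### A.1 Technical Estimates

We first study one coordinate at a fixed parameter value. Let $x=\sum_{i=1}^B\nu_i$, where the $\nu_i$ are independent and centered, $|\nu_i|\le M$, and $\mathbb Ex^2=s^2$. For independent copies $x_j$ of $x$, put

$$
g_j=\mu+x_j,\qquad V=\sum_jw_jg_j^2,\qquad V_j=V-w_jg_j^2,
$$

$$
N=(1+V)^{-1/2},\qquad D(\mu)=\sum_jh_j\mathbb E[g_jN],\qquad b=|D(0)|.
$$

Note that $V_j$ is independent of $x_j$. Let $k_n$ denote the $n$th cumulant of $x$. Additivity of cumulants and the moment–cumulant formula give

$$
|k_n|\le C_ns^2M^{n-2}\quad(n\ge2),
\qquad \mathbb Ex^{2n}\le C_n(s^2+M^2)^n. \tag{5}
$$

The same bounds hold for any partial sum of the $\pm\nu_i$.

**Lemma 2 (Response to the signal).** We always have $b\le\|h\|_1s^2$. If $\|h\|_1s^2\le1/8$, then, with $\chi=\min\{1,|\mu|\}$,

$$
\frac\chi4\le\operatorname{sign}(\mu)\bigl(D(\mu)-D(0)\bigr)\le3\chi,
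\qquad
\mu D(\mu)\ge\frac{|\mu|\chi}8-8b^2. \tag{6}
$$

*Proof.* As a function of $(\sqrt{w_j}g_j)_j\in\ell^2$, $N$ has gradient and Hessian of norm at most one. Changing $\mu$ moves this point along the unit vector $(\sqrt{w_j})_j$. Hence $N$ and $\partial_\mu N$ are 1-Lipschitz in each $x_j$.

Write $D(\mu)=\mu\mathbb EN+e(\mu)$, where $e(\mu)=\sum_jh_j\mathbb E[x_jN]$. Every 1-Lipschitz $f$ satisfies $|\mathbb E[xf(x)]|\le s^2$. Therefore $|e|,|e'|\le\|h\|_1s^2$, which proves the first claim.

Now assume $\|h\|_1s^2\le1/8$. Then $s\le1$ and $|e(\mu)-e(0)|\le\chi/4$. Jensen's inequality gives

$$
|\mu|\mathbb EN\ge\frac{|\mu|}{\sqrt{2+\mu^2}}\ge\frac\chi2.
$$

Since $|\mu|\le\sqrt V+(\sum_jw_jx_j^2)^{1/2}$, we also have $|\mu|\mathbb EN\le\min\{|\mu|,1+s\}\le2\chi$. This proves the first part of (6).

It follows that $\mu D(\mu)\ge|\mu|\chi/4-|\mu|b$. If $\chi\ge8b$, then $|\mu|b\le|\mu|\chi/8$. Otherwise $\chi<8b\le1$, so $|\mu|=\chi$ and $|\mu|b\le8b^2$. ∎

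**Lemma 3 (Bias expansion).** If $H$ has order $r$ and $s,M\le1$, then

$$
D(0)=\binom{-1/2}{r+1}w^{r+1}H(\beta^{r+1})J_{r+1}
+O\bigl(s^2M(s^2+M^2)^{r+1}\bigr), \tag{7}
$$

and $|J_{r+1}|\le Cs^2M(s^2+M^2)^r$. If also $k_n\ge\frac12s^2M^{n-2}$ for $2\le n\le2r+3$, then

$$
J_{r+1}\ge cs^2M(s^2+M^2)^r. \tag{8}
$$

For every filter and all $s,M$, there is an absolute $C$ such that

$$
\left|D(0)+\tfrac12wH(\beta)k_3\right|
\le Cw\|h\|_1s^2M(s^2+wM^2). \tag{9}
$$

*Proof.* Take $\mu=0$ and write

$$
(1+V)^{-1/2}=\sum_{n=0}^{r+1}\binom{-1/2}nV^n+\mathcal R(V).
$$

By (3), $\mathbb E[UV^n]=0$ for $n\le r$, and $\mathbb E[UV^{r+1}]=w^{r+1}H(\beta^{r+1})J_{r+1}$. This gives the main term of (7).

For the remainder, we have

$$
V^{i-1}|\mathcal R^{(i)}(V)|\le C_rV^{r+1}\qquad(i=1,2,3;\ V\ge0).
$$

For $i\le r+2$ this is Taylor's theorem. The remaining case $r=0$, $i=3$ follows from the boundedness of $V(1+V)^{-7/2}$.

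Condition on $V_j$ and consider the odd function $f(x)=x\mathcal R(w_jx^2+V_j)$. It satisfies

$$
|f'''(x)|=|6w_j\mathcal R'+24w_j^2x^2\mathcal R''+8w_j^3x^4\mathcal R'''|
\le C_rw_j(w_jx^2+V_j)^{r+1}.
$$

Apply Lindeberg's replacement argument to $2\mathbb Ef(x)=\mathbb Ef(x)-\mathbb Ef(-x)$, flipping one $\nu_i$ at a time. The first two moments match at each flip, and $\sum_i\mathbb E|\nu_i|^3\le s^2M$. Thus

$$
|\mathbb E[x_j\mathcal R(V)]|
\le C_rw_js^2M\max_{x'}\mathbb E(2wx'^2+2wM^2+V_j)^{r+1},
$$

where $x'$ ranges over the partial sums occurring in the replacement. Jensen's inequality gives $\mathbb EV_j^{r+1}\le\mathbb Ex^{2r+2}$, so (5) proves (7). The same argument with $r=0$ applies to every filter. The last expectation is then at most $3s^2+2wM^2$, and $J_1=k_3$. This proves (9).

It remains to estimate $J_a$, the joint cumulant of $x$ and $a$ copies of $x^2$. The Leonov–Shiryaev formula [13] states that

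$$
J_a=\sum_\pi\prod_{A\in\pi}k_{|A|}.
$$

Here $\pi$ ranges over partitions of $\{0,\ldots,2a\}$ whose blocks connect all the groups $\{0\},\{1,2\},\ldots,\{2a-1,2a\}$. Since $k_1=0$, each nonzero term has an odd block of size at least three. By (5), it is bounded by $C_as^2M(s^2+M^2)^{a-1}$.

Under the additional hypothesis, all terms for $a=r+1$ are nonnegative. The one-block partition contributes $k_{2r+3}$. The partition with blocks $\{0,1,2a\},\{2,3\},\ldots,\{2a-2,2a-1\}$ contributes $k_3s^{2r}$. Taking the larger contribution proves (8). ∎

**Lemma 4 (Nonnegative filters).** Suppose all $h_j\ge0$. Put $A=\sqrt{1+\mu^2+3s^2}$ and $\omega=\min\{\sqrt w,wM\}$. Then, with $C$ absolute,

$$
\mu D(\mu)\ge\frac{\mu^2}{4A}-C\omega^2s^2\min\{1,s^2\}.
$$

*Proof.* All constants in this proof are absolute. The case $s=0$ is immediate, so assume $s>0$.

*Step 1: a bound independent of $M$.* We use a surrogate denominator, as in [14]. Put

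$$
\widetilde N_j=\bigl(1+V_j+w_j(\mu^2+s^2)\bigr)^{-1/2}.
$$

It is independent of $x_j$, and Jensen's inequality gives $\mathbb E\widetilde N_j\ge1/A$. Moreover, $|N-\widetilde N_j|\le\sqrt{w_j}(|x_j|+s)N\widetilde N_j$. By Young's inequality,

$$
|\mu g_j(N-\widetilde N_j)|
\le\frac{\mu^2\widetilde N_j^2(|x_j|+s)^2}{8s^2}+2s^2w_jg_j^2N^2.
$$

Since $\widetilde N_j\le1$, we obtain

$$
\mu\mathbb E[g_jN]\ge\frac{\mu^2}{2A}-2s^2\mathbb E[w_jg_j^2N^2].
$$

The variables $X_j=1+\sum_iw_ig_{j+i}^2$ are identically distributed. They satisfy $X_0\ge\beta^jX_j$ and $X_j\ge wg_j^2+\beta X_{j+1}$. Hence

$$
w_jg_j^2N^2\le1-\beta X_{j+1}/X_j.
$$

The logarithm of $X_{j+1}/X_j$ has mean zero, so the ratio has mean at least one. Summing against $h_j$ gives

$$
\mu D(\mu)\ge\frac{\mu^2}{2A}-2ws^2.
$$

This proves the lemma if both $s\ge1$ and $wM^2\ge1$. It also proves it if $\omega\min\{1,s^2\}\ge c_0$, for any fixed $c_0>0$. We exclude these two cases below.

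*Step 2: a Stein-type identity.* With $x'=x-\nu_i$,

$$
\mathbb E[\nu_if(x)]=\mathbb E\Bigl[\nu_i^2\int_0^1f'(x'+y\nu_i)\,dy\Bigr].
$$

Compare the integrand with $f'(x'+\nu_i')$, where $\nu_i'$ is an independent copy of $\nu_i$, and sum over $i$. This gives

$$
|\mathbb E[xf(x)]-s^2\mathbb Ef'(x)|
\le2s^2\min\{M\|f''\|_\infty,\|f'\|_\infty\}.
$$

For $g=\mu+x$ and $f(x)=e^{-zg^2}$ with $z\ge0$, it follows that

$$
\left|(1+2zs^2)\mathbb E[ge^{-zg^2}]-\mu\mathbb Ee^{-zg^2}\right|
\le4s^2\min\{Mz,\sqrt z\}.
$$

We have $N=\int e^{-\lambda V}\Pi(d\lambda)$, where $\Pi$ is the Gamma distribution with shape $1/2$ and rate one. Taking $z=\lambda w_j$ gives $D(\mu)=a\mu+e$, where

$$
a=\sum_jh_j\int\frac{\mathbb Ee^{-\lambda V}}{1+2\lambda w_js^2}\,\Pi(d\lambda)
\ge\int e^{-\lambda(\mu^2+3s^2)}\Pi(d\lambda)=\frac1A,
$$

$$
|e|\le\sup_j\int
\frac{4s^2\min\{M\lambda w_j,\sqrt{\lambda w_j}\}}{1+2\lambda w_js^2}\,
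\mathbb Ee^{-\lambda V_j}\,\Pi(d\lambda). \tag{10}
$$

*Step 3: the bound $|e|\le C\omega\min\{1,s^2\}$.* If $s\le1$, the integrand in (10) is at most $4s^2\omega(1+\lambda)$.

Otherwise $wM^2\le1$, so $\omega=wM$. The fraction in (10) is at most

$$
\frac{4M\lambda ws^2}{1+2\lambda ws^2}\le2M.
$$

This suffices when $w>1/2$. For $w\le1/2$, put $m=\mathbb Eg^2\ge s^2$, so that $\mathbb Eg^4\le Cm(m+M^2)$. Cauchy–Schwarz gives

$$
1-\mathbb Ee^{-zg^2}
\ge\mathbb E\frac{zg^2}{1+zg^2}
\ge\frac{zm^2}{m+z\mathbb Eg^4}
\ge\frac{zs^2}{1+Cz(s^2+M^2)}.
$$

Use this with $z=\lambda w_i$ for each $i\ne j$. These weights sum to at least $1/2$. Independence and $e^{-y}\le1/y$ yield

$$
\mathbb Ee^{-\lambda V_j}\le\frac{2(1+C\lambda+C\lambda ws^2)}{\lambda s^2}.
$$

The integrand in (10) is therefore at most $C\omega(1+\lambda)$, as required.

Finally, choose $c_0$ so that $|e|\le1/2$. Since $A\le\mu^2/A+\sqrt{1+3s^2}$,

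$$
\mu D(\mu)\ge\frac{\mu^2}{2A}-\frac{e^2A}2
\ge\frac{\mu^2}{4A}-\frac{e^2\sqrt{1+3s^2}}2.
$$

Substituting the bound on $e$ completes the proof. ∎

The next estimate compares the actual iteration with its mean update.

**Lemma 5 (Freezing the parameter).** Under Assumptions 1–3, let $T\ge n\ge1$ and

$$
\tau=n\eta L+\rho^n,\qquad
Q_k=\mathbb E\|\nabla\mathcal L(\theta_k)\|^2+\frac{\sigma^2}B,\qquad
S=\sum_{k<T+n}Q_k.
$$

If $W$ has an $L_W$-Lipschitz gradient, then

$$
\begin{aligned}
&\left|\frac{\mathbb EW(\theta_{T+n})-\mathbb EW(\theta_n)}\eta
+\sum_{k<T}\mathbb E\langle\nabla W(\theta_k),\mathcal D(\theta_k)\rangle\right|\\
&\qquad\le C\kappa\tau\Bigl(S\sum_{k<T}\mathbb E\|\nabla W(\theta_k)\|^2\Bigr)^{1/2}+CL_Wn\eta S.
\end{aligned} \tag{11}
$$

*Proof.* Write $\theta_{k+1}=\theta_k-\eta\phi_k$ and $Y_k=\eta\sum_{i=k}^{k+n-1}\|\phi_i\|$. Set $g_i=0$ and $Q_i=0$ for $i<0$. Since $\|\phi_k\|\le\sum_j|h_j|\|g_{k-j}\|$, Cauchy–Schwarz gives

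$$
\sum_{k<T+n}\mathbb E\|\phi_k\|^2\le CS,\qquad
\sum_{k<T}\mathbb EY_k^2\le Cn^2\eta^2S,\qquad
\mathbb EY_0^2\le Cn\eta^2S. \tag{12}
$$

Fix $k$. For $j\le n$, let $\widehat g_j$ be the gradient of batch $k+n-j$ evaluated at $\theta_k$. For $j>n$, use fresh independent batches at $\theta_k$. Let $\widehat\phi_k$ be the fraction in (1) formed from this infinite history. Then $\mathbb E[\widehat\phi_k\mid\theta_k]=\mathcal D(\theta_k)$.

In each coordinate, this fraction is $(|h_j|+\|h\|_1G\sqrt{w_j})$-Lipschitz in its $j$th input. Consequently,

$$
\|\phi_{k+n}-\widehat\phi_k\|
\le C\kappa\sum_j\rho^j\|g_{k+n-j}-\widehat g_j\|.
$$

For $j\le n$, the difference is at most $LY_k$. For $j>n$, its root mean square is at most $\sqrt{Q_{k+n-j}}+\sqrt{Q_k}$. Minkowski's inequality and (12) give

$$
\sum_{k<T}\mathbb E\|\phi_{k+n}-\widehat\phi_k\|^2\le C\kappa^2\tau^2S. \tag{13}
$$

By smoothness, $[W(\theta_{k+n+1})-W(\theta_{k+n})]/\eta$ differs from $-\langle\nabla W(\theta_k),\phi_{k+n}\rangle$ by at most

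$$
L_W\|\phi_{k+n}\|\bigl(Y_k+\eta\|\phi_{k+n}\|\bigr).
$$

Sum over $k<T$, take expectations, and replace $\phi_{k+n}$ by $\widehat\phi_k$ in the inner product. Cauchy–Schwarz with (12) and (13) proves (11). ∎

### A.2 Proof of Lemma 1

Coordinate $i$ of $\mathcal D(\theta)$ follows the scalar model with $\mu_i=\partial_i\mathcal L(\theta)$ and $M=2G/B$. The variances satisfy

$$
s_i^2\le\frac{\min\{\sigma^2,G^2\}}B,\qquad
\sum_is_i^2\le\frac{\sigma^2}B,\qquad
\mu_i^2+s_i^2\le G^2.
$$

In case 1, we have $t_B<1$, so $s_i^2\le t_B$. The biases obey

$$
b_i\le Cs_i^2M_B(t_B+M_B^2)^r.
$$

This follows from Lemma 3 if $M\le1$. Otherwise $M_B>1/2$, and it follows from $b_i\le\|h\|_1s_i^2$. Hence $\sum_ib_i^2\le CP_r$. Summing (6) and using $|\mu_i|\min\{1,|\mu_i|\}\ge\mu_i^2/\kappa$ proves (4).

In case 2, sum Lemma 4 over the coordinates, using $A_i\le\sqrt3\,\kappa$ and $\min\{1,s_i^2\}\le t_B$. ∎

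### A.3 Proof of the Upper Bounds in Theorems 1 and 2

Since $Q_{k+n}\le2Q_k+2L^2\mathbb EY_k^2$ and $T\ge n$, (12) gives

$$
S\le3\sum_{k<T}Q_k+C\tau^2S.
$$

For small $\tau$, it follows that $S\le6T(R(T)+\sigma^2/B)$. Smoothness and $\|\nabla\mathcal L(\theta_0)\|^2\le2L\Delta$ also give

$$
\mathbb E\mathcal L(\theta_n)-\inf\mathcal L
\le2\Delta+L\mathbb EY_0^2\le2\Delta+C\eta\tau S.
$$

Apply (11) with $W=\mathcal L$ and use (4). We obtain

$$
\frac{R(T)}{8\kappa}
\le P+\frac{2\Delta}{\eta T}+C\kappa\tau\Bigl(R(T)+\frac{\sigma^2}B\Bigr).
$$

When $C\kappa\tau\le1/(16\kappa)$, rearranging yields

$$
R(T)\le16\kappa P+\frac{32\kappa\Delta}{\eta T}+C\kappa^2\tau\frac{\sigma^2}B.
$$

This proves Theorem 1(b). Letting $T\to\infty$, then $\eta\to0$, then $n\to\infty$ gives $F_H(B)\le16\kappa P$. In case 2 of Lemma 1, the resulting constant is absolute. ∎

### A.4 Proof of the Lower Bounds in Theorems 1 and 2

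*Step 1: the noise.* Let $c_1>0$ be small. It depends on $H,\beta$ for Theorem 1 and is absolute for Theorem 2. In the two cases respectively, put

$$
M=c_1M_B,\qquad M=c_1\min\{w^{-1/2},G/B\}.
$$

Let $\nu_i=M(Z_i-p)$ with independent Bernoulli variables $Z_i$ of mean $p$. Since $BM^2\ge c_1^2t_B$, there is a rational $p\le2c_1$ such that

$$
s^2=Bp(1-p)M^2\in[c_1^3t_B/2,\ c_1^3t_B].
$$

For small $c_1$,

$$
BM\le G/2,\qquad Bs^2\le\sigma^2,\qquad
b\le\|h\|_1s^2\le\tfrac18\min\{1,G\}. \tag{14}
$$

The $n$th Bernoulli cumulant is $p+O_n(p^2)$, so the cumulant hypothesis of Lemma 3 holds.

For Theorem 1, we have $s^2+M^2\le2c_1^2$. Equations (7) and (8) give $b\ge cs^2M(s^2+M^2)^r$.

For Theorem 2, we have $s^2+wM^2\le2c_1^2$, $\|h\|_1=1$ and $H(\beta)\ge1/2$. Equation (9) gives $b\ge ws^2M/16$.

It therefore suffices to construct a problem with

$$
\liminf_{T\to\infty}R(T)\ge\frac\kappa{300}\cdot\frac{\sigma^2}B\cdot\frac{b^2}{s^2}. \tag{15}
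$$

Changing the sign of the noise if necessary, assume $D(0)=-b$.

*Step 2: ramps and cliffs.* Put $\chi_-=\min\{1,G/2\}$, so $\chi_-\ge4b$ by (14). Equation (6) gives

$$
D(\mu)\le-\frac b2\quad\text{for }-\frac G2\le\mu\le\frac b6,
\qquad
\frac{\chi_-}4\le|D(-G/2)|\le4\chi_-.
$$

Let $f$ be periodic, with slope $b/6$ on an interval of length $6/b$ followed by slope $-G/2$ on an interval of length $2/G$. With integrals over one period, define

$$
I=\frac{\int f'^2/|D(f')|}{\int1/|D(f')|}.
$$

The numerator is at least $G/(8\chi_-)\ge\kappa/9$. The denominator is at most $12/b^2+4/\chi_-^2\le13/b^2$. Thus $I\ge\kappa b^2/117$.

Convolve $f$ with a narrow smooth probability kernel. Its derivative becomes Lipschitz and remains in $[-G/2,b/6]$. By dominated convergence, the smoothed function, still called $f$, can be chosen with $I\ge\kappa b^2/130$.

*Step 3: the time average.* Run (1) on $l(\theta,\xi)=f(\theta)+\xi\theta$, with $\xi$ distributed as $B\nu_1$, starting at a minimizer of $f$. By (14), all sample gradients are bounded by $G$. Define $W$ through the Poisson equation

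$$
W'(\theta)\,D(f'(\theta))=f'(\theta)^2-I.
$$

The function $D$ is Lipschitz and bounded away from zero on the range of $f'$. Hence $W'$ is periodic and Lipschitz. It has mean zero by the definition of $I$, so $W$ is bounded.

Divide (11) by $T$ and use $S\le(T+n)(G^2+\sigma^2/B)$. This gives

$$
\limsup_{T\to\infty}|R(T)-I|\le C'(n\eta+\rho^n),
$$

where $C'$ depends on the instance but not on $n$ or $\eta$. Thus $\liminf_TR(T)\ge\kappa b^2/150$ for all sufficiently small $\eta$.

For prescribed $\eta$ and $L$, replace $f(\theta)$ by $f(a\theta)/a$ with $a>0$ small. The new function is $L$-smooth. The sequence $a\theta_k$ follows the original problem with learning rate $a\eta$ and the same gradients. The lower bound therefore holds at the prescribed $\eta$.

*Step 4: independent coordinates.* Take the sum of $d=\lfloor\sigma^2/(Bs^2)\rfloor$ copies in separate coordinates, with independent noises. Assumptions 1–3 hold, and $\Delta=0$. Since $p$ is rational, the problem is a uniformly weighted finite sum. Each coordinate follows the scalar iteration, and $d\ge\sigma^2/(2Bs^2)$. This proves (15). ∎

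### A.5 Proof of Theorem 3

We use the conformal map from gain-margin theory [10, 11], with additional interpolation conditions. Put

$$
z_K=\frac{\sqrt K-1}{\sqrt K+1},\qquad
\Lambda(q)=\frac{\eta qH(q)}{1-q},\qquad
\mathcal B_\varrho(q)=\varrho q\prod_{a=1}^r\frac{\varrho(q-\beta^a)}{1-\varrho^2\beta^aq}.
$$

The generating function of the linearized error is

$$
E_\lambda(q)=\sum_ke_kq^k=\frac1{(1-q)(1+\lambda\Lambda(q))}. \tag{16}
$$

*(a)* Every $E_\lambda$, $\lambda\in[1,K]$, is analytic on $\Omega=\{|q|<1/\varrho\}$. By (16), $\Lambda$ extends meromorphically to $\Omega$ and omits $[-1,-1/K]$. Therefore

$$
Y=\frac{1+K\Lambda}{1+\Lambda}
$$

is analytic and omits $(-\infty,0]$. With the principal square root, $Z=(\sqrt Y-1)/(\sqrt Y+1)$ maps $\Omega$ into the unit disc.

The function $Z$ vanishes at $0,\beta,\ldots,\beta^r$. Since $\Lambda$ has a pole at $1$, we have $Z(1)=z_K$. The Blaschke product $\mathcal B_\varrho$ has exactly these zeros and has modulus one on $\partial\Omega$. The maximum principle applied to $Z/\mathcal B_\varrho$ gives $z_K\le\mathcal B_\varrho(1)$.

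*(b)* As $\varrho$ increases from $0$ to $1$, $\mathcal B_\varrho(1)$ increases from $0$ to $1$, with derivative $\Gamma_r$ at $\varrho=1$. Since $1-z_K\sim2/\sqrt K$, part (a) gives

$$
\limsup_{K\to\infty}\sqrt K(1-\varrho_r^*(K))\le2/\Gamma_r.
$$

For the converse, we must construct a filter with no poles in the closed unit disc. Fix $y\in(0,1/2)$ and put

$$
Z_\varrho(q)=(1-y+y\varrho q)\mathcal B_\varrho(q).
$$

Choose $\varrho\in(0,1)$ with $Z_\varrho(1)=z_K$. Then

$$
1-\varrho\sim\frac2{(\Gamma_r+y)\sqrt K}.
$$

The extra factor ensures that $|Z_1(q)|<1$ for $|q|\le1$, $q\ne1$. Also $Z_1(1)=1$ and $Z_1'(1)=\Gamma_r+y>0$. Thus $Z_1-1$ has exactly one zero, which is simple, in some closed disc of radius greater than one. By Rouché's theorem, the same holds for $Z_\varrho-z_K$ when $K$ is large. That zero is $q=1$, and $Z_\varrho'(1)>0$ for large $K$.

Invert the maps from part (a) by setting

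$$
\Lambda=\frac{4Z_\varrho}{(\sqrt K+1)^2(z_K-Z_\varrho)(1-z_KZ_\varrho)}.
$$

The real rational function $(1-q)\Lambda(q)/q$ has no poles in the closed unit disc and is positive at $1$. Write it as $\eta H(q)$ with $H(1)=1$. Then $H$ is a filter of order $r$.

Because $|Z_\varrho|<1$ on $\Omega$, the function $\Lambda$ omits $[-1,-1/K]$ there. It also has a pole at $1$. Hence (16) is analytic on $\Omega$ for every $\lambda\in[1,K]$, and $\varrho(H,\eta)\le\varrho$. Letting $K\to\infty$ and then $y\to0$ proves (b).

*(c)* The conditions $H(1)=1$ and $H(\beta)=0$ force

$$
H(q)=\frac{(1-\beta_1)(q-\beta)}{w(1-\beta_1q)}.
$$

With $a=\eta\lambda(1-\beta_1)/w$, equation (16) becomes

$$
E_\lambda(q)=\frac{1-\beta_1q}{1-(1+\beta_1+a\beta)q+(\beta_1+a)q^2}.
$$

The numerator and denominator have no common zero. The rate at $\lambda$ is therefore the largest modulus of the roots $z_1,z_2$ of

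$$
z^2-(1+\beta_1+a\beta)z+\beta_1+a.
$$

We may assume $\varrho(H,\eta)<1$. At $\lambda=K$, the product of the roots is less than one, so $\eta K<w$. At $\lambda=1$, we then have $a<(1-\beta_1)/K$. The numbers $y_i=1-z_i$ satisfy

$$
y_1y_2=aw,\qquad
y_1+y_2=1-\beta_1-a\beta\ge(1-\beta_1)(1-1/K).
$$

They are either both positive or complex conjugates with positive real part. In both cases,

$$
1-\max_i|z_i|\le\min_i\operatorname{Re}y_i
\le\frac{2y_1y_2}{y_1+y_2}\le\frac{2w}{K-1}.
$$

This proves (c). ∎
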